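# A Short Proof of Dudley's Lower Bound for Empirical and Poisson Processes at the Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** Take $n$ independent points with the uniform law $P$ on the unit cube $I^d$, $d\ge2$, and let $P_n$ be their empirical measure. Let $\mathcal C$ consist of the subgraphs of the functions in a Hölder ball of order $d-1$, or of the lower layers ($d=2$), or of the convex sets ($d=3$). Dudley (1982) proved that for each $\delta>0$, with probability tending to 1, $\sup_{A\in\mathcal C}|(P_n-P)(A)|$ exceeds a constant times

$$((\log n)/n)^{1/2}(\log\log n)^{-1/2-\delta}.$$

We give a short proof of this bound and of its Poisson analogue, without the $\log\log n$ factor. The proof is one induction for the mean and variance of a finite maximum. It involves only nonrandom sets, and its only tail estimate is Chebyshev's inequality. A separate last section uses the same induction to raise the power of $\log n$ to $3/4$, the value known in the plane.

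## 1. Introduction

Fix $d\ge2$, put $k=d-1$ and $I=[0,1]$, and write points of $\mathbb R^d$ as $(x,y)$ with $x\in\mathbb R^k$, $y\in\mathbb R$. For a multi-index $p$, let $D^p$ be the corresponding partial derivative, of order $[p]=p_1+\dots+p_k$. For $f$ of class $C^{k-1}$ on $\mathbb R^k$, set

$$\|f\|_k=\max_{[p]\le k-1}\sup_x|D^pf(x)|+\max_{[p]=k-1}\sup_{x\ne x'}\frac{|D^pf(x)-D^pf(x')|}{|x-x'|}.$$

The subgraph of $f$ is $S(f)=\{(x,y)\in I^d:y\le f(x)\}$. In the notation of Dudley (1982),

$$\mathcal C(d-1,d,K)=\{S(f):\|f\|_k\le K\}.$$

Write $P$ for Lebesgue measure on $I^d$, and $P_n=n^{-1}\sum_{i\le n}\delta_{X(i)}$ for the empirical measure of independent points $X(i)$ with law $P$. Let $X_\lambda$ be a Poisson point process of intensity $\lambda P$, and let $Y_\lambda=X_\lambda-\lambda P$.

**Theorem 1.** *Let $d\ge2$, $K>0$ and $\mathcal C=\mathcal C(d-1,d,K)$. There is a $c=c(d,K)>0$ such that*

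$$\Pr\Big\{\sup_{A\in\mathcal C}Y_\lambda(A)>c\,\lambda^{1/2}(\log\lambda)^{1/2}\Big\}\to1\quad\text{as }\lambda\to\infty,\tag{1.1}$$

$$\Pr\Big\{\sup_{A\in\mathcal C}n(P_n-P)(A)>c\,n^{1/2}(\log n)^{1/2}\Big\}\to1\quad\text{as }n\to\infty.\tag{1.2}$$

The proof occupies Sects. 2–3. For each $\lambda$ or $n$ it uses a finite nonrandom subclass of $\mathcal C$. So $\Pr$ may be read as inner probability, and no question of measurability arises.

*Remarks.* Theorem 1 implies the main result of Dudley (1982), his Theorem 3, which has absolute values inside the suprema and an extra factor $(\log\log)^{-1/2-\delta}$ in the bounds. His Theorems 1 and 2, on smoothness below $d-1$ and on upper bounds, are separate results and are not treated here.

Dudley builds a random boundary from coarse scales to fine ones, choosing the sign of each bump from the points in a test region. The test regions are therefore random. He proves that they are disjoint across all scales, and then establishes a strong Markov property for stopping sets. For planar white noise, Ding and Wirth (2023, Sects. 2.2 and 3.2) add or omit triangles, deciding from the noise in the tip of each triangle. Otto, Palmieri and Wagner (2025, Lemma 3) adapt that construction to graphs, and elsewhere in their paper they use superadditivity of the optimal value. Talagrand (2021, Chap. 4) also builds a planar graph scale by scale. As I recall his argument, it handles the dependence by exponential estimates that hold simultaneously for all outcomes of the earlier stages.

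The triadic smooth bumps used below are Dudley's, as is the idea of a test region that finer bumps cannot reach. Taking that region to be the tip of a one-sided bump is as in Ding and Wirth. The simplification here is that no random boundary is constructed. We estimate the maximum over all choices of bumps by induction from fine scales to coarse ones, above an arbitrary *fixed* graph. Each step then has a single nonrandom test region, and the same step bounds the variance. No stopping sets, filtrations, union bounds over boundaries or exponential inequalities are needed.

Call a subset of $\mathbb R^2$ a *lower layer* if it is closed under decreasing either coordinate. We identify it with its trace on $I^2$. The next statement, proved in Sect. 4, implies Dudley's Theorem 4.

**Theorem 2.** *Both (1.1) and (1.2) hold, with some $c>0$, for each of the following classes:*

*(a) for $d=2$ and any $K>0$, the lower layers belonging to $\mathcal C(1,2,K)$, and hence also the class of all lower layers;*

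*(b) for $d=3$, the convex sets.*

The method gives more after a short additional argument.

**Theorem 3.** *For each class in Theorems 1 and 2, (1.1) and (1.2) hold, with some $c>0$, when the power $1/2$ of the logarithm is replaced by $3/4$.*

For lower layers the exponent $3/4$ is due to Shor (1986); see also Dudley (2014). In that case it is sharp (Rhee and Talagrand, 1988; Leighton and Shor, 1989). I have not seen Theorem 3 stated for $d\ge3$, and no upper bound is claimed here. Its proof, in Sect. 5, is not needed for Theorems 1 and 2.

## 2. A Lemma on the Larger of Two Variables

(2.1) **Lemma.** *Let $U$ and $V$ be square-integrable random variables. Then*

$$\operatorname{Var}\max(U,V)\le\operatorname{Var}U+\operatorname{Var}V.$$

*Suppose also that $V=W+\xi$, where $\xi$ is a centered Poisson variable with parameter $\mu\ge1$, independent of the pair $(U,W)$. Then*

$$E\max(U,V)\ge\min(EU,EV)+\mu^{1/2}/4.$$

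*Proof.* The first claim follows by taking expectations in

$$(\max(U,V)-\max(EU,EV))^2\le(U-EU)^2+(V-EV)^2.$$

For the second, let $\xi^+=\max(\xi,0)$ and note that

$$\max(U,V)\ge U1_{\{\xi\le0\}}+W1_{\{\xi>0\}}+\xi^+.$$

By independence, and since $EW=EV$, the right side has mean at least $\min(EU,EV)+E\xi^+$. Now $E\xi^4=\mu+3\mu^2\le4\mu^2$, and Hölder's inequality gives $\mu^3=(E\xi^2)^3\le(E|\xi|)^2E\xi^4$. Hence $E\xi^+=E|\xi|/2\ge\mu^{1/2}/4$. Q.E.D.

## 3. Proof of Theorem 1

Let $0<K\le1/2$ and let $f_0:I^k\to[0,1/2]$ be continuous. We prove (1.1) and (1.2) for the class

$$\mathcal D(f_0,K)=\{S(f_0+g):\ g\in C^\infty(\mathbb R^k),\ g\ge0,\ g=0\text{ off }I^k,\ \|g\|_k\le K\}.$$

Theorem 1 follows by taking $f_0=0$, since $\mathcal C(d-1,d,K)$ increases with $K$.

Fix a $C^\infty$ function $\phi\ge0$ on $\mathbb R^k$ with maximum 1 and support in the interior of $I^k$. Put

$$\gamma=\Big(\int(\phi-\tfrac12)^+dx\Big)^{1/2}>0,\qquad b=\max_{[p]\le k}\sup|D^p\phi|\ge1.$$

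For large $\lambda$, let

$$m=\lfloor(\log\lambda)/(3k)\rfloor,\qquad a=K/(dbm),\qquad s=(\lambda a)^{1/2}.$$

Since $3^{km}\le\lambda^{0.4}$, we may assume that $\lambda$ is so large that

$$\gamma s\,3^{-km}\ge1.\tag{3.1}$$

Let $J=[0,1)^k$. A *cube of level $j$* is a set $Q=3^{-j}(z+J)\subset J$ with $z\in\mathbb Z^k$. It has volume $|Q|=3^{-jk}$ and splits into $3^k$ cubes of level $j+1$, its *children*. Its *bump* is

$$\phi_Q(x)=a|Q|\,\phi(3^jx-z).$$

For $Q$ of level $j\le m$, let $\mathcal G_Q$ be the finite set of all sums of distinct bumps $\phi_{Q'}$, where $Q'\subseteq Q$ has level less than $m$. The empty sum is included, so $\mathcal G_Q=\{0\}$ when $j=m$. Summing a geometric series gives

$$0\le g\le\tfrac32a|Q|\,1_Q\qquad(g\in\mathcal G_Q).\tag{3.2}$$

Every derivative of order at most $k$ of a bump is bounded by $ab$, and bumps of the same level have disjoint supports. Thus each $g\in\mathcal G_J$ satisfies $\|g\|_k\le(1+k^{1/2})abm\le K$, and so $S(f_0+g)\in\mathcal D(f_0,K)$.

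Extend $Y_\lambda$ to a centered Poisson process $Y$ of rate $\lambda$ on all of $\mathbb R^d$. For continuous functions $f$ and $g\ge0$ on $I^k$, define

$$T(f,g)=\{(x,y):x\in I^k,\ f(x)<y\le f(x)+g(x)\},\qquad M_Q(f)=\max_{g\in\mathcal G_Q}Y(T(f,g)).$$

The variable $M_Q(f)$ depends only on the points in the column $Q\times\mathbb R$ that lie above the graph of $f$.

(3.3) **Lemma.** *For every cube $Q$ of level $j\le m$ and every nonrandom continuous $f$,*

$$EM_Q(f)\ge(m-j)\gamma s|Q|/4,\qquad\operatorname{Var}M_Q(f)\le3s^2|Q|^2.$$

*Proof.* We use downward induction on $j$. If $j=m$, then $M_Q(f)=0$. Let $j<m$, and let $R$ run over the children of $Q$. A member of $\mathcal G_Q$ either omits or includes $\phi_Q$, and its remaining bumps are chosen freely in each child. Hence $M_Q(f)=\max(U,V)$, where

$$U=\sum_RM_R(f),\qquad V=Y(T(f,\phi_Q))+\sum_RM_R(f+\phi_Q).\tag{3.4}$$

Consider the tip of the bump,

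$$C=\{(x,y):x\in Q,\ f(x)+a|Q|/2<y\le f(x)+\phi_Q(x)\}\subset T(f,\phi_Q).$$

Its volume is $\gamma^2a|Q|^2$. So $\xi=Y(C)$ is a centered Poisson variable with parameter $(\gamma s|Q|)^2$, which is at least 1 by (3.1).

If $g\in\mathcal G_R$, then $g\le\frac32a|R|\le a|Q|/2$ by (3.2). Thus $T(f,g)$ lies below $C$, while $T(f+\phi_Q,g)$ lies above $C$. The pair $(U,V-\xi)$ therefore depends only on the points outside $C$, and is independent of $\xi$. By the induction hypothesis, both $EU$ and $EV$ are at least $(m-j-1)\gamma s|Q|/4$. Lemma (2.1) adds $\gamma s|Q|/4$, which proves the bound on the mean.

The summands of $U$ in (3.4) depend on disjoint regions, so they are independent. The same is true of the summands of $V$. Also

$$\sum_R3s^2|R|^2=3^{1-k}s^2|Q|^2\le s^2|Q|^2,\qquad\operatorname{Var}Y(T(f,\phi_Q))=\lambda\int\phi_Q\,dx\le s^2|Q|^2.$$

So $\operatorname{Var}U\le s^2|Q|^2$ and $\operatorname{Var}V\le2s^2|Q|^2$, and Lemma (2.1) gives the bound on the variance. Q.E.D.

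For $g\in\mathcal G_J$ we have $0\le f_0\le f_0+g\le1$, so $S(f_0+g)$ is the disjoint union of $S(f_0)$ and $T(f_0,g)$. Hence

$$Z:=\max_{g\in\mathcal G_J}Y_\lambda(S(f_0+g))=Y(S(f_0))+M_J(f_0),$$

and the two terms on the right are independent. By Lemma (3.3), there is a $c=c(d,K)>0$ such that for large $\lambda$,

$$EZ\ge\frac{\gamma sm}4=\frac\gamma4\Big(\frac{K\lambda m}{db}\Big)^{1/2}\ge3c(\lambda\log\lambda)^{1/2},\qquad\operatorname{Var}Z\le\lambda+3s^2\le4\lambda.$$

Chebyshev's inequality gives

$$\Pr\{Z\le2c(\lambda\log\lambda)^{1/2}\}\le4/(c^2\log\lambda),\tag{3.5}$$

which proves (1.1).

For (1.2), take $\lambda=n$. As in Kac (1949), realize $X_n$ as $\sum_{i\le N}\delta_{X(i)}$, where $N$ is Poisson with mean $n$ and independent of the $X(i)$. Then for all measurable $A\subset I^d$ at once,

$$|Y_n(A)-n(P_n-P)(A)|\le|N-n|.$$

Since $\Pr\{|N-n|\ge c(n\log n)^{1/2}\}\le1/(c^2\log n)$, (1.2) follows from (3.5). This proves Theorem 1.

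## 4. Lower Layers and Convex Sets

As in Dudley (1982, Sect. 5), we only need to start from a suitable graph $f_0$.

For Theorem 2(a), let $\kappa=\min(K,1)/3$ and $f_0(x)=\kappa(1-x)$ on $I$. Extend $f_0$ continuously to $\mathbb R$ by constants, so that $\|f_0\|_1=2\kappa$. If $g$ vanishes off $I$ and $\|g\|_1\le\kappa$, then $f_0+g$ is nonincreasing and $\|f_0+g\|_1\le3\kappa\le K$. So every set in $\mathcal D(f_0,\kappa)$ is a lower layer belonging to $\mathcal C(1,2,K)$.

For Theorem 2(b), let $f_0(x)=x_1(1-x_1)+x_2(1-x_2)$. This maps $I^2$ into $[0,1/2]$, and its Hessian is $-2$ times the identity. If $g$ is smooth and $\|g\|_2\le1/2$, the entries of the Hessian of $g$ lie in $[-1/2,1/2]$, so its eigenvalues lie in $[-1,1]$. Thus $f_0+g$ is concave on $I^2$, and every set in $\mathcal D(f_0,1/2)$ is convex.

In both cases Sect. 3 applies, and Theorem 2 is proved.

## 5. Proof of Theorem 3

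It is again enough to treat $\mathcal D(f_0,K)$. We increase $a$ from order $1/m$ to order $m^{-1/2}$, and stop adding bumps wherever the $k$th derivatives have become large. Stopping of this kind goes back to Ajtai, Komlós and Tusnády (1984) and Shor (1986).

Let $Lg$ be the vector $(D^pg)_{[p]=k}$, with Euclidean norm $|Lg|$. Choose $B\ge1$ such that

$$|L\phi(x)|\le B,\qquad|L\phi(x)-L\phi(x')|\le B\max_i|x_i-x_i'|$$

for all $x,x'$. Keep the definitions of Sect. 3, except that now

$$a=K/(3dBm^{1/2}).$$

Then (3.2) still holds, and so does (3.1) for large $\lambda$. Note that $L\phi_Q(x)=a(L\phi)(3^jx-z)$, so $|L\phi_Q|\le aB$.

A *state* is a pair $(Q,h)$, where $Q$ is a cube of level $j\le m$ and $h$ is a sum, possibly empty, of distinct bumps of cubes strictly containing $Q$. For any state,

$$|Lh(x)-Lh(x')|\le aB\sum_{i<j}3^{i-j}\le aB/2\qquad(x,x'\in Q).\tag{5.1}$$

For smooth $u$ put $e_Q(u)=(2a^2B^2)^{-1}\int_Q|Lu|^2dx$. Since $\int_QL\phi_Q\,dx=0$, we may subtract from $Lh$ its value at a point of $Q$ and use (5.1) to get $2\int_QLh\cdot L\phi_Q\,dx\le a^2B^2|Q|$. Expanding the square then gives

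$$e_Q(h+\phi_Q)\le e_Q(h)+|Q|.\tag{5.2}$$

Call $(Q,h)$ *terminal* if $j=m$ or $e_Q(h)\ge m|Q|$. Define $\mathcal G_Q(h)\subset\mathcal G_Q$ by downward recursion. For a terminal state it is $\{0\}$. Otherwise, with $R$ running over the children of $Q$, it consists of the functions

$$\varepsilon\phi_Q+\sum_Rg_R,\qquad\varepsilon\in\{0,1\},\quad g_R\in\mathcal G_R(h+\varepsilon\phi_Q).$$

(5.3) **Lemma.** *Every $g\in\mathcal G_J(0)$ satisfies $\|g\|_k\le K$.*

*Proof.* Fix $x\in J$. Starting from the nonterminal state $(J,0)$, follow the recursion defining $g$ through the cubes containing $x$. Let $(Q,h)$ be the last nonterminal state reached. On the child of $Q$ containing $x$, the function $g$ and its derivatives agree with those of $h+\varepsilon\phi_Q$, for $\varepsilon=0$ or $1$. Since $e_Q(h)<m|Q|$, we have $|Lh|<aB(2m)^{1/2}$ somewhere in $Q$. By (5.1),

$$|Lg(x)|\le aB\big((2m)^{1/2}+\tfrac12+1\big)\le3aBm^{1/2}=K/d.$$

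Because $g$ is supported in the interior of $I^k$, repeated integration in $x_1$ gives the same bound for all derivatives of lower order. Hence $\|g\|_k\le(1+k^{1/2})K/d\le K$. Q.E.D.

Now let $M_Q^*(h)=\max_{g\in\mathcal G_Q(h)}Y(T(f_0+h,g))$. We claim that for every state,

$$EM_Q^*(h)\ge\frac{\gamma s}8\big((m-j)|Q|-e_Q(h)\big),\qquad\operatorname{Var}M_Q^*(h)\le3s^2|Q|^2.\tag{5.4}$$

At a terminal state, $M_Q^*(h)=0$ and the claimed lower bound is at most 0. At any other state, $M_Q^*(h)=\max(U,V)$ with

$$U=\sum_RM_R^*(h),\qquad V=Y(T(f_0+h,\phi_Q))+\sum_RM_R^*(h+\phi_Q).$$

The families $\mathcal G_R(\cdot)$ are nonrandom subsets of $\mathcal G_R$. So the independence statements and the variance computation in the proof of Lemma (3.3) apply unchanged, with $f=f_0+h$. By downward induction, the identity $\sum_Re_R=e_Q$, and (5.2),

$$\min(EU,EV)\ge\frac{\gamma s}8\big((m-j-2)|Q|-e_Q(h)\big).$$

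Lemma (2.1) adds $\gamma s|Q|/4$, which proves (5.4).

By Lemma (5.3), the variable $Z^*=Y(S(f_0))+M_J^*(0)$ is the maximum of $Y_\lambda$ over a finite nonrandom subclass of $\mathcal D(f_0,K)$. By (5.4), its variance is at most $4\lambda$, and

$$EZ^*\ge\frac{\gamma sm}8=\frac\gamma8\Big(\frac{K\lambda}{3dB}\Big)^{1/2}m^{3/4}.$$

Chebyshev's inequality and the coupling at the end of Sect. 3 now give Theorem 3.

## References

1. Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)
2. Ding, J., Wirth, M.: Correlation length of the two-dimensional random field Ising model via greedy lattice animal. Duke Math. J. **172** (2023). Section numbers refer to arXiv:2011.08768
3. Dudley, R.M.: Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. Z. Wahrscheinlichkeitstheorie verw. Gebiete **61**, 355–368 (1982)
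4. Dudley, R.M.: Uniform Central Limit Theorems, 2nd ed. Cambridge: Cambridge University Press 2014
5. Kac, M.: On deviations between theoretical and empirical distributions. Proc. Nat. Acad. Sci. USA **35**, 252–257 (1949)
6. Leighton, T., Shor, P.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
7. Otto, F., Palmieri, M., Wagner, C.: On minimizing curves in a Brownian potential. arXiv:2503.12471 (2025)
8. Rhee, W.T., Talagrand, M.: Exact bounds for the stochastic upward matching problem. Trans. Amer. Math. Soc. **307**, 109–125 (1988)
9. Shor, P.W.: The average-case analysis of some on-line algorithms for bin packing. Combinatorica **6**, 179–200 (1986)
10. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems, 2nd ed. Cham: Springer 2021
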